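# The Price of Gradient Alignment in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to accelerate federated learning is to favor devices whose gradients have a large inner product with the global gradient, and to drop or negate the others. Such rules are justified by a larger loss decrease per round. We ask how many rounds they need in total when the inner products are known exactly. On smooth convex losses, we show that *every* scale-free aggregation rule that improves the first-order decrease of plain averaging has worst-case round complexity $\Theta(L\zeta^2R^4/\varepsilon^3)$ under non-increasing step sizes. Here $L$ is the smoothness constant, $\zeta$ the gradient dissimilarity and $R$ the radius of the problem. Plain averaging needs only $O(\varepsilon^{-2})$ rounds. For the sign rule of FedNu, the LB-near-optimal distribution and the weights of FOLB, the exponent 3 persists on quadratic losses with arbitrary adaptive step sizes in $(0,1/L]$.

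**Index Terms.** Federated learning, gradient alignment, device selection, lower bounds.

## I. Introduction

A federated server hears from only a few devices in each round. When data are heterogeneous, some of their updates point uphill for the global loss $f$. To first order, the value of device $k$, with loss $F_k$, is its *alignment*
$$a_k=\langle\nabla f(w),\nabla F_k(w)\rangle .$$

Nguyen et al. [1] build three schemes on this quantity. The first negates every update with $a_k<0$. The second also samples devices with probability proportional to $|a_k|$. The third, FOLB, samples uniformly and uses signed weights proportional to an estimate of $a_k$. Each is supported by a bound on the loss after one round, and the obstacle identified in [1] is the cost of learning the alignments.

In this paper we remove that obstacle and ask: *if the alignments were free, how many rounds would these schemes need?* In the worst case they need polynomially more rounds than a server that ignores the alignments. The same holds for every scale-free aggregation rule designed on this principle. Such a rule can spend its extra decrease on an oscillation that its own steps keep recreating, while it stalls in the direction of the optimum.

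### A. Outline and Summary of Contributions

- We show that these schemes reach accuracy $\varepsilon$ in $O(L\zeta^2R^4/\varepsilon^3)$ rounds for small $\varepsilon$ (Section III).
- Our main result is a matching lower bound for every improving rule. It holds in a dimension independent of $\varepsilon$, allows FedAvg and FedProx local solvers, and covers all averages of the iterates (Section IV).
- For the three schemes of [1], we prove an $\Omega(\varepsilon^{-3})$ bound on quadratic losses with a common Hessian. The step sizes may rise and fall adaptively (Section V).

### B. Related Work

Alignment weighting also appears in meta-learning [2], example reweighting [3] and adaptive federated aggregation [4]. Ren et al. [3] prove a stationarity rate equal to that of SGD. Tupitsa et al. [5] choose weights by minimizing the next loss, and match known SGD guarantees for non-convex and Polyak–Łojasiewicz losses. Fan et al. [6] quantify the one-step gain from keeping the best-aligned part of a batch. General upper bounds for biased selection and biased gradients are given in [7], [8]. Our upper bound is a routine descent argument in this tradition.

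Greedy choices are known to have long-run costs in other settings. Wu et al. [9] show this for learning rates on noisy quadratics, and Yang et al. [10] show that data selection can harm adaptation to a later task. We know of no earlier tight rate for alignment rules on convex losses, and no earlier separation from averaging that covers the whole class.

Two of our ingredients have precedents. Trapping a method near a ridge of a convex function goes back to Wolfe [11], and Karimireddy et al. [12] use such traps against sign descent. The $O(1/d)$ limit on logarithmic progress under isotropic sampling is familiar from randomized direct search [13].

## II. Preliminaries and Modeling Assumptions

### A. System and Learning Model

Devices are drawn from a population, and the goal is to minimize $f=\mathbb E_k F_k$, whose minimum is $f^*$. We allow infinite populations. Proposition 2 transfers our lower bounds to finite ones.

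In round $t$ the server chooses a step size $\eta_t\in(0,1/L]$, which may depend on the entire past. It then draws $K$ devices independently, labeled $1,\dots,K$. Device $k$ returns $w^t-\eta_tG_k$, and the server sets
$$w^{t+1}=w^t-\eta_t\sum_{k=1}^K c_kG_k. \tag{1}$$
We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before the draw, and
$$\tau_\varepsilon=\min\{t: f(w^t)-f^*\le\varepsilon\}.$$

### B. Alignment-Based Algorithms

**Definition 1 (Improving rule).** A *scale-free rule* is a measurable map from the alignments $a\in\mathbb R^K$ to weights $c(a)\in\mathbb R^K$, with $\|c(a)\|_1\le1$ and $c(ta)=c(a)$ for $t>0$. It is *improving* if its gain over plain averaging,
$$\Gamma(a)=\sum_k c_k(a)a_k-\frac1K\sum_k a_k,$$
is nonnegative everywhere and positive on a set of positive Lebesgue measure.

These rules are used with uniform sampling. All of the following are improving, with $0/0=0$.

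| Rule | Weight $c_k$ |
|---|---|
| Sign rule of FedNu [1] | $\operatorname{sign}(a_k)/K$ |
| FOLB [1] with exact alignments | $a_k/\sum_j\lvert a_j\rvert$ |
| Discard uphill updates | $\mathbf 1\{a_k>0\}/K$ |
| Rectified weights [3] | $(a_k)_+/\sum_j(a_j)_+$ |
| Keep the best $j<K$ | $1/j$ on the $j$ largest alignments |

We also study **LB selection** [1]. It draws each device with probability proportional to $|a_k|$ over the whole population, and uses $c_k=\operatorname{sign}(a_k)/K$.

### C. ML Model Assumptions

**Assumption 1 (Smooth convex losses).** Each $F_k$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 ($\zeta$-dissimilar gradients).** $\|\nabla F_k(w)-\nabla f(w)\|\le\zeta$ for all $k$ and $w$.

**Assumption 3 (Radius $R$).** Every $w$ with $f(w)\le f(w^0)$ lies within distance $R$ of a minimizer of $f$.

**Assumption 4 (Local solvers).** $G_k$ is a convex combination of gradients of $F_k$ at points within distance $\eta_t\|\nabla F_k(w^t)\|$ of $w^t$.

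Assumption 4 covers one gradient step, $E$ gradient steps of size $\eta_t/E$, and the exact FedProx update with $\mu=1/\eta_t$, since none of these increases the local gradient norm. Assumption 2 replaces the condition $\|\nabla F_k\|\le B\|\nabla f\|$ of [1], which would force all devices to share the minimizers of $f$.

**Technical approach:** Both lower bounds use a valley with a slow direction along its floor and fast directions across it. The fast directions dominate the alignments unless the model is very close to the floor. We show that the model makes no net progress away from the floor, and that sampling noise prevents it from staying close while taking useful steps.

## III. Convergence with Exact Alignments

We first recall the classical guarantee for minibatch SGD. All proofs are in the appendix.

**Proposition 1.** *Under Assumptions 1–3, plain averaging ($c_k=1/K$, $G_k=\nabla F_k(w^t)$) with a suitable constant step size satisfies*
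$$\mathbb E\tau_\varepsilon\le4\max\Big\{\frac{LR^2}{\varepsilon},\frac{\zeta^2R^2}{K\varepsilon^2}\Big\}.$$

**Theorem 1.** *Under Assumptions 1–4, with a suitable constant step size, every improving rule and LB selection satisfy*
$$\mathbb E\tau_\varepsilon\le96\max\Big\{\frac{LR^2}{\varepsilon},\frac{L\zeta^2R^4}{\varepsilon^3}\Big\}.$$

**Comparison:** Proposition 1 tracks the distance to a minimizer, which requires unbiased updates. Theorem 1 tracks only the loss. A small example suggests that the resulting gap is real.

Let two devices have losses $\frac12(\lambda u^2+Lv^2)\pm\zeta v$, and let both take a gradient step of size $\eta$ in every round. Whenever $\zeta L|v|>\|\nabla f\|^2$, the sign rule negates one update, and the aggregated gradient is $(0,\zeta\operatorname{sign}v)$. The component on which the devices agree has been cancelled. If $\eta>4\lambda^2R^2/(L\zeta^2)$, the two points $(R,\pm\eta\zeta/2)$ form a cycle. Any smaller step needs order $L\zeta^2/(\lambda^3R^2)$ rounds to halve $u$. For $\lambda\asymp\varepsilon/R^2$, this is the bound of Theorem 1.

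The example relies on one rule, a constant step and the absence of sampling noise. We next remove these restrictions.

## IV. Every Improving Rule Is Slow

### A. A Matching Lower Bound

**Theorem 2.** *For every improving rule there are $c_0>0$ and $m\in\mathbb N$ with the following property. For all $L,\zeta,R>0$ and $0<\varepsilon\le c_0\min\{LR^2,\zeta R\}$, there is an $m$-dimensional instance satisfying Assumptions 1–3 such that, for all local solvers satisfying Assumption 4 and all adaptive non-increasing step sizes, with probability at least $3/5$,*
$$f(w)-f^*>\varepsilon\quad\text{for all }w\in\operatorname{conv}\{w^0,\dots,w^T\},\qquad T=\Big\lfloor c_0\frac{L\zeta^2R^4}{\varepsilon^3}\Big\rfloor .$$

**Implications of Theorem 2.** For each fixed rule, Theorem 1 is tight in all of $L,\zeta,R,\varepsilon$. For small $\varepsilon$, the slowdown relative to Proposition 1 is of order $LR^2/\varepsilon$. Using the alignments only slightly does not avoid it: mixing plain averaging with any fixed positive amount of an improving rule gives another improving rule.

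### B. A Population That Misleads the Rule

The following lemma is the key to treating all rules at once. It gives each device $m$ exchangeable scores with positive mean. Whichever score the rule is shown, the weights it chooses make the *average* score negative in expectation.

**Lemma 1.** *For every improving rule there is a bounded exchangeable random vector $A\in\mathbb R^m$, $m\geq2$, with a bounded density and $\mathbb EA_i=1$, such that independent copies $A^1,\dots,A^K$ satisfy*
$$\mathbb E\sum_k c_k(A_i^1,\dots,A_i^K)\,\bar A^k\le-2\quad\text{for every }i,\qquad \bar A^k=\frac1m\sum_jA^k_j. \tag{2}$$

We realize the $m$ scores as the alignments on the $m$ walls of a valley. Their average determines the slope of a device's loss along the floor. By (2), on every wall the rule moves the model *backward* along the valley in expectation.

## V. Handling Arbitrary Step Sizes

Theorem 2 leaves open a natural remedy. The server could use small steps to settle on the valley floor, and then take a long step along it. For the schemes of [1], this does not change the exponent.

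**Theorem 3.** *For each $K$ there is $c_K>0$ with the following property. Let $\zeta_0=\min\{\zeta,LR\}$ and $0<\varepsilon\le c_K\zeta_0R$. There is an instance satisfying Assumptions 1–3, whose losses are quadratics with a common positive definite Hessian, on which the sign rule, FOLB with exact alignments, and LB selection each satisfy*
$$\mathbb P\big(\tau_\varepsilon>c_K(\zeta_0R/\varepsilon)^3\big)\ge3/5$$
*with $G_k=\nabla F_k(w^t)$ and any adaptive step sizes in $(0,1/L]$.*

The valley now has $d\asymp\zeta_0R/\varepsilon$ fast directions. Each long step throws the model off the floor, and returning costs order $d$ rounds.

Both constructions use a continuum of devices, but this is only a convenience.

**Proposition 2.** *Fix the scheme, the local solver and a step-size policy that is a function of the history. Then Theorems 2 and 3 hold for some finite, equally weighted population, with $1/2$ in place of $3/5$.*

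## VI. Conclusion

With exact alignments, every scale-free improvement of the first-order loss decrease raises the worst-case round complexity on smooth convex problems from $\varepsilon^{-2}$ to $\varepsilon^{-3}$. A better per-round bound therefore does not certify faster convergence. This is a worst-case statement, and it is compatible with the empirical gains reported in [1].

Our lower-bound constants depend on the rule and on $K$. For general rules we require non-increasing step sizes. We have not analyzed the additional error from estimating $\nabla f$, as the practical version of FOLB does, or rules that use memory or function values. These are natural directions for future work.

## Appendix

### A. Proofs of Proposition 1 and Theorem 1

Write $g=\nabla f(w^t)$ and $\Delta_t=f(w^t)-f^*$. We may assume $\Delta_0>\varepsilon$.

*Plain averaging.* Let $w^*$ be the minimizer nearest to $w^0$, and take $\eta=\min\{1/(2L),K\varepsilon/(2\zeta^2)\}$. By convexity and $\|g\|^2\le2L\Delta_t$, for $t<\tau_\varepsilon$,
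$$\mathbb E_t\|w^{t+1}-w^*\|^2-\|w^t-w^*\|^2\le-2\eta\Delta_t+\eta^2(2L\Delta_t+\zeta^2/K)\le-\eta\varepsilon/2 .$$
Summing up to $\tau_\varepsilon$ gives $\mathbb E\tau_\varepsilon\le2R^2/(\eta\varepsilon)$.

*Alignment schemes.* We first note that
$$\|g\|\ge\min\{\Delta_t,\Delta_0\}/R. \tag{3}$$
For $\Delta_t\le\Delta_0$ this follows from convexity and Assumption 3. Otherwise, consider the segment to $w^t$ from its nearest minimizer. The gap reaches $\Delta_0$ within distance $R$ along this segment, so the slope at $w^t$ is at least $\Delta_0/R$.

The alignment $a$ of a uniformly drawn device has mean $\|g\|^2$. Hence $\mathbb E_t\sum_kc_ka_k\ge\|g\|^2$ for an improving rule. For LB selection this expectation equals $\mathbb Ea^2/\mathbb E|a|\ge\mathbb E|a|\ge\|g\|^2$.

Assumption 4 gives $\|G_k-\nabla F_k(w^t)\|\le L\eta(\|g\|+\zeta)$ and $\|G_k\|\le2(\|g\|+\zeta)$. Smoothness then yields
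$$\mathbb E_t\Delta_{t+1}\le\Delta_t-\eta\|g\|^2+6L\eta^2(\|g\|^2+\zeta^2).$$
Take $\eta=\frac1{24L}\min\{1,\varepsilon^2/(\zeta R)^2\}$. By (3), the right side is at most $\Delta_t-\eta\|g\|^2/2$ for $t<\tau_\varepsilon$.

Let $V(z)=\int_0^z\min\{\max\{z',\varepsilon\},\Delta_0\}^{-2}dz'$. This function is increasing and concave, and $V(\Delta_0)\le2/\varepsilon$. By concavity and (3), $\mathbb E_tV(\Delta_{t+1})\le V(\Delta_t)-\eta/(2R^2)$ for $t<\tau_\varepsilon$. Therefore $\mathbb E\tau_\varepsilon\le4R^2/(\eta\varepsilon)$. ∎

### B. Proof of Lemma 1

• *A law on which the rule is nonlinear.* Let $\Gamma_0$ be the mean of $\Gamma$ over $[-1,1]^K$. It is positive because $\Gamma$ is nonnegative, positively homogeneous and not almost everywhere zero. For $b>1$, put
$$\nu=(1-b^{-2})\,\mathrm{Unif}[-1,1]+b^{-2}\,\mathrm{Unif}[-b,b].$$
For $z\sim\nu$ we have $\mathbb Ez=0$ and $\mathbb Ez^2\le1$. With $a\sim\nu^{\otimes K}$, define $\psi(z)=\sum_k\mathbb E[c_k(a)\mid a_k=z]$. Then $|\psi|\le K$ and
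$$\mathbb E[z\psi(z)]=\mathbb E\Gamma(a)\ge(1-b^{-2})^K\Gamma_0 .$$
If $\psi$ were affine almost everywhere on $[-b,b]$, its slope would be at least $(1-b^{-2})^K\Gamma_0$ and at most $K/b$. Fix $b$ so large that this is impossible.

The bounded functions $z$ and $\psi-\mathbb E\psi$ are then linearly independent in $L^2(\nu)$. A suitable linear combination $q$ of them satisfies, for some $\theta>0$,
$$|q|\le1,\qquad\mathbb Eq=0,\qquad\mathbb E[qz]=\theta,\qquad\mathbb E[q\psi]=-\theta .$$

• *Coupling the scores.* Draw a uniform sign $\chi$. Given $\chi$, draw $Z_1,\dots,Z_m$ independently from $(1+\chi q)\nu$. The vector $Z$ is bounded and exchangeable, has a bounded density, and has marginals $\nu$. For $j\ne i$,
$$\mathbb E[Z_j\psi(Z_i)]=\mathbb E\big[\chi\theta\,(\mathbb E\psi-\chi\theta)\big]=-\theta^2 .$$
For independent copies of $Z$, it follows that
$$\mathbb E\sum_kc_k(Z_i^1,\dots,Z_i^K)\bar Z^k=\mathbb E[\bar Z\psi(Z_i)]\le\frac Km-\Big(1-\frac1m\Big)\theta^2. \tag{4}$$
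Fix $m$ so that this is negative.

• *Making the mean positive.* Since $Z$ has a density, the law of $Z+\delta\mathbf 1$ converges to that of $Z$ in total variation as $\delta\downarrow0$. The integrand in (4) is bounded on bounded sets. Hence its expectation under $Z+\delta\mathbf 1$ tends to a negative number.

Put $A=(Z+\delta\mathbf 1)/\delta$. Because the rule is scale-free, the left side of (2) tends to $-\infty$. Any sufficiently small $\delta$ works. ∎

### C. Proof of Theorem 2

Take $A$ from Lemma 1, with $|A_i|\le M$ and $M\ge1$. Constants in this proof depend only on the rule. Set
$$\gamma=8\varepsilon/R,\qquad s=4M\sqrt m\,\gamma^2/\zeta .$$
By choosing $c_0$ small, we may assume that $\gamma/\zeta$ and $\gamma/(LR)$ are below any given constant. In particular, $s\le\gamma$, $4M\gamma\le\zeta/2$ and $\gamma/L\le R/8$.

• *The global loss.* Write $w=(u,v)$, where $u\in\mathbb R$ and $v\in\mathbb R^m$ has coordinate sum zero. Define
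$$g_i=\big(\gamma,\ s(e_i-\mathbf 1/m)\big),\qquad P=\operatorname{conv}\{0,g_1,\dots,g_m\},$$
$$f(w)=\max_{g\in P}\Big\{\langle g,w\rangle-\frac{\|g\|^2}{2L}\Big\}.$$
The $g_i$ have a common norm $n$, with $\gamma^2\le n^2\le2\gamma^2$. The function $f$ is convex. Its gradient is the projection of $Lw$ onto $P$, and so is $L$-Lipschitz. Moreover $f\ge0$, with equality whenever all $\langle g_i,w\rangle\le0$.

Let $Q=\operatorname{conv}\{s(e_i-\mathbf 1/m):i\le m\}$, which contains $0$. Checking the projection inequality at the vertices of $P$ gives
$$\nabla f(u,v)=(\gamma,\operatorname{Proj}_Q(Lv))\quad\text{for }u\ge\gamma/L. \tag{5}$$
In this region $\nabla f=\sum_i\alpha_ig_i$ for a probability vector $\alpha$. It equals $g_i$ if $v_i-v_j\ge s/L$ for all $j\ne i$. So it is one of the $g_i$ unless $v$ lies in the set of near ties
$$\mathcal N=\{v:|v_i-v_j|<s/L\text{ for some }i\ne j\}.$$

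Start at $w^0=(R/2,0)$, where $f(w^0)=\gamma R/2-\gamma^2/(2L)$. If $f(w)\le f(w^0)$, then $\langle g_i,w\rangle\le f(w^0)+n^2/(2L)\le\gamma R$ for all $i$. Hence $w-(R,0)$ is a minimizer, which verifies Assumption 3. Since $(\gamma,0)\in P$, we also have
$$u>R/4\quad\Longrightarrow\quad f(u,v)\ge\gamma u-\frac{\gamma^2}{2L}>\varepsilon. \tag{6}$$

• *The devices.* A device is a draw of $A$. Its loss is $f(w)+\langle\xi,w\rangle$, where
$$\xi=n^2\Big(\frac{\bar A-1}{\gamma},\ \frac{A-\bar A\mathbf 1}{s}\Big).$$
Then $\mathbb E\xi=0$. The two blocks of $\xi$ have norms at most $4M\gamma\le\zeta/2$ and $2\gamma^2M\sqrt m/s=\zeta/2$. So Assumptions 1 and 2 hold.

By construction, $\langle g_i,\xi\rangle=n^2(A_i-1)$. At a point with gradient $g=\sum_i\alpha_ig_i$, the alignment is therefore
$$a=\|g\|^2+n^2(\langle\alpha,A\rangle-1),\qquad|a|\le4M\gamma^2. \tag{7}$$
When $g=g_i$, this is exactly $n^2A_i$.

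By Assumption 4, $G_k=\xi_k+\hat g_k$ with $\hat g_k\in P$. The first coordinate of $G_k$ has absolute value at most $5M\gamma$. It differs from $(n^2/\gamma)\bar A^k$ by at most $n^2/\gamma$. Using (2) and $\|c\|_1\le1$, we obtain, for $u_t>R/4$,
$$|u_{t+1}-u_t|\le5M\gamma\eta_t,\qquad\mathbb E_t[u_{t+1}-u_t]\ge\gamma\eta_t\ \text{ if }v^t\notin\mathcal N. \tag{8}$$

• *Bounding the time spent near ties.* Put $p_0=1/(8M)$.

**Lemma 2.** *For each $p>0$ there is a constant $C_p$ such that, if $u_t>R/4$ and $\eta_t\ge C_p\gamma^2/(L\zeta^2)$, then*
$$\mathbb P_t(v^{t+1}\in\mathcal N)\le\begin{cases}p,&v^t\notin\mathcal N,\\1-p_0/2,&v^t\in\mathcal N.\end{cases}$$

*Proof.* Fix $i\ne j$ and put $D_k=A_i^k-A_j^k$. The vectors $\hat g_k$ change $v_i-v_j$ by at most $\eta_ts\le s/L$. Hence $|v_i^{t+1}-v_j^{t+1}|<s/L$ forces $\sum_kc_kD_k$ into an interval that is determined by the past and has half-length
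$$\rho=\frac{2s^2}{L\eta_t\gamma^2}=\frac{32M^2m\,\gamma^2}{L\zeta^2\eta_t}.$$

The vectors $\alpha$ and $e_i-e_j$ have Gram determinant at least $2/m$, because $\langle\alpha,\mathbf 1\rangle=1$ and $e_i-e_j\perp\mathbf 1$. So the pair $(\langle\alpha,A\rangle,A_i-A_j)$ has bounded support and bounded density, uniformly in $\alpha$.

By (7), the weights depend only on the first members of these $K$ independent pairs. If $\|c\|_1\ge\kappa$, then some $|c_k|\ge\kappa/K$. Integrate over the corresponding $D_k$ first, and take a union bound over $i,j$. For every $\kappa>0$ this gives
$$\mathbb P_t(v^{t+1}\in\mathcal N,\ \|c\|_1\ge\kappa)\le C\rho/\kappa. \tag{9}$$

Suppose $v^t\notin\mathcal N$. Then $c$ has the fixed law of $c(A_1^1,\dots,A_1^K)$, and $c=0$ leaves $v$ unchanged. Choose $\kappa$ with $\mathbb P(0<\|c\|_1<\kappa)\le p/2$. For $C_p$ large, (9) gives the first bound.

In either case $\mathbb E_t\sum_kc_ka_k\ge\|g\|^2\ge\gamma^2$. By (7), $\mathbb E_t\|c\|_1\ge2p_0$, so $\mathbb P_t(\|c\|_1\ge p_0)\ge p_0$. For $C_p$ large, (9) with $\kappa=p_0$ gives the second bound. ∎

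• *Combining the bounds.* Let $H=12M/p_0$, $p=1/(2H)$, $\eta_*=C_p\gamma^2/(L\zeta^2)$ and $H'=H+5M$. Define
$$\Phi_t=u_t-H\gamma\eta_t\mathbf 1\{v^t\in\mathcal N\},\qquad\tau=\min\{t:u_t\le R/4\}.$$
Let $t<\tau$. Since $\eta_{t+1}\le\eta_t$, we have $|\Phi_{t+1}-\Phi_t|\le H'\gamma\eta_t$. If $\eta_t\ge\eta_*$, then (8) and Lemma 2 give
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\gamma\eta_t\min\{1-Hp,\ Hp_0/2-5M\}\ge\gamma\eta_t/2 .$$

Put $\beta=16/R$, and take $c_0$ so small that $\beta H'^2\gamma/L\le1/2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathbb E_te^{-\beta(\Phi_{t+1}-\Phi_t)}\le1$ when $\eta_t\ge\eta_*$. When $\eta_t<\eta_*$, this expectation is at most $e^{\beta H'\gamma\eta_*}$. Hence $\exp(-\beta\Phi_t-t\beta H'\gamma\eta_*)$, stopped at $\tau$, is a supermartingale.

We have $\Phi_0\ge3R/8$ and $\Phi_\tau\le R/4$. Markov's inequality gives
$$\mathbb P(\tau\le T)\le\exp(-2+T\beta H'\gamma\eta_*)\le e^{-1}<2/5\quad\text{for }T\le\frac{R}{16H'\gamma\eta_*}.$$
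The last threshold is a constant multiple of $L\zeta^2R^4/\varepsilon^3$. On $\{\tau>T\}$, every convex combination of $w^0,\dots,w^T$ has $u>R/4$, and (6) completes the proof. ∎

### D. Proof of Theorem 3

It suffices to treat $L=1$ and $\zeta=R=\sqrt2$. The general case follows by replacing $F_k(w)$ with $(\zeta_0R/2)F_k(\sqrt2w/R)$, under which the normalized step size is $\eta_t\zeta_0/R\le1$. Constants $C$ depend only on $K$, and $\varepsilon$ is sufficiently small.

• *The instance.* Set
$$\Lambda=270K,\qquad d=\Big\lfloor\frac1{16K\Lambda\varepsilon}\Big\rfloor,\qquad\lambda=\frac1{4K\Lambda d}\in[4\varepsilon,8\varepsilon],\qquad D=d^6.$$
For $w=(y,v)\in\mathbb R^D\times\mathbb R^d$, let
$$F_k(w)=\tfrac\lambda2\|y\|^2+\tfrac12\|v\|^2+\langle\theta_k,y\rangle+\langle\omega_k,v\rangle,$$
where $\theta_k$ and $\omega_k$ are independent uniform unit vectors. Start with $\|y^0\|=1$ and $\|v^0\|^2=\lambda$. Then $f(w^0)=\lambda$, and Assumptions 1–3 hold. Accuracy $\varepsilon$ requires $\|y\|^2\le1/2$.

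Fix a round and use primes for the next one. Write $g=\nabla f(w)$ and
$$r=\|v\|,\quad x=\sqrt d\,r,\quad p=\eta/r,\quad W=\max_k|\langle\omega_k,v/r\rangle|,$$
$$S=\sum_kc_k,\qquad\Theta=\sum_kc_k\theta_k,\qquad\Omega=\sum_kc_k\omega_k .$$
The update is $y'=y-\eta(\lambda Sy+\Theta)$ and $v'=v-\eta(Sv+\Omega)$. Almost surely $\|c\|_1=1$. Lemma 3 below also shows, by induction, that $r>0$ almost surely.

We always have $r\le4$. Indeed, if $r>\sqrt2$, then all alignments are positive, so $S=1$ and $r'\le(1-\eta)r+\eta\le r$. Otherwise $r'\le2r+1<4$.

• *Estimates common to the three schemes.* One coordinate of a uniform unit vector in $\mathbb R^d$ has density at most $\sqrt d$. The alignment of a uniformly drawn device is $a=\|g\|^2+X$, where $X=\lambda\langle y,\theta\rangle+\langle v,\omega\rangle$ is symmetric and has density at most $\sqrt d/r$. A variable with density at most $\varrho$ has mean absolute value at least $1/(4\varrho)$. Hence
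$$\mathbb E|a|\ge\max\Big\{\|g\|^2,\frac r{4\sqrt d},\frac{\lambda\|y\|}{4\sqrt D}\Big\},\qquad\mathbb Ea^2\le33(\mathbb E|a|)^2. \tag{10}$$

The second bound says that the LB distribution has a density of bounded $L^2$ norm relative to uniform sampling. For a uniform unit vector, a coordinate $z$ satisfies $\mathbb Ez^8\le105/d^4$ and $\mathbb E[z^4/(1-z^2)^2]=3/((d-3)(d-5))$. By Cauchy–Schwarz, all three schemes therefore satisfy
$$\mathbb E_t(\sqrt dW)^4\le C,\qquad\mathbb E_t\frac{W^2}{1-W^2}\le\frac Cd. \tag{11}$$
In the same way, for $\|y\|\le3$,
$$\mathcal E:=4\sum_k|\langle y,\theta_k\rangle|+\sum_{j\ne k}|\langle\theta_j,\theta_k\rangle|\quad\text{satisfies}\quad\mathbb E_t\mathcal E\le\frac C{\sqrt D}\le C\lambda^3. \tag{12}$$

We also claim that
$$\mathbb E_t\sum_kc_ka_k\ge\mathbb E|a|,\qquad\mathbb E_tS\le6K\|g\|^2\sqrt d/r. \tag{13}$$
The first bound is an equality for the sign rule, and follows from Cauchy–Schwarz for the other two schemes. For the second:

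- The sign rule has $\mathbb E_tS=\mathbb P(|X|<\|g\|^2)\le2\|g\|^2\sqrt d/r$.
- LB selection has $\mathbb E_tS=\|g\|^2/\mathbb E|a|\le4\|g\|^2\sqrt d/r$.
- FOLB with $K=1$ is the sign rule. For $K\ge2$, $S$ differs from the mean-zero variable $\sum_kX_k/\sum_k|X_k|$ by at most $2K\|g\|^2/(|X_1|+|X_2|)$. Since $\mathbb P(|X_1|+|X_2|\le z)\le2z^2d/r^2$, we have $\mathbb E(|X_1|+|X_2|)^{-1}\le3\sqrt d/r$.

• *Long steps from near the floor are rare.* Put $J=\min\{1,p^2\}/(1+x^2)$ and $\varphi(v)=\log(1+1/(d\|v\|^2))$.

**Lemma 3.** *We have $\mathbb E_t\varphi(v')\le\varphi(v)+C/d-J/(6K^2)$. Consequently,*
$$\sum_{t<T}\mathbb EJ_t\le C(1+\lambda T).$$

*Proof.* Condition on all $\theta_k$ and $\langle\omega_k,v\rangle$. These determine the weights. Under all three schemes, the components of the $\omega_k$ orthogonal to $v$ remain independent and uniform on spheres in $v^\perp$.

For $\alpha>0$, the Laplacian of $z\mapsto\log(\alpha+\|z\|^2)$ on $\mathbb R^{d-1}$ is
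$$\frac{2(d-1)}{\alpha+\|z\|^2}-\frac{4\|z\|^2}{(\alpha+\|z\|^2)^2},$$
which decreases in $\alpha$ when $d\ge5$. So $\varphi$ is superharmonic on each hyperplane orthogonal to $v$; for the hyperplane through $0$, take a monotone limit. Apply the mean-value inequality to every orthogonal component except one with $|c_k|\ge1/K$. With
$$b=Sr+\langle\Omega,v/r\rangle,\qquad q=(1-W^2)/K^2,$$
the conditional expectation of $\varphi(v')$ is at most
$$\log\Big(1+\frac1{x^2[(1-pb)^2+p^2q]}\Big).$$

Cauchy–Schwarz gives $1\le(1+2b^2/q)[(1-pb)^2+p^2q/2]$. Therefore
$$\frac1{(1-pb)^2+p^2q}\le\frac{1+2b^2/q}{1+p^2q/2}\le1+\frac{2b^2}q-\frac q3\min\{1,p^2\}.$$
Using $\log\frac{x^2+z}{x^2+1}\le\frac{z-1}{x^2+1}$, we obtain
$$\mathbb E_t\varphi(v')-\varphi(v)\le\frac{2\,\mathbb E_t[b^2/q]}{1+x^2}-\frac{J\,\mathbb E_tq}3 .$$
By $|b|\le r+W$ and (11), we have $\mathbb E_t[b^2/q]\le C(1+x^2)/d$ and $\mathbb E_tq\ge1/(2K^2)$. This proves the first claim. The second follows by summation, since $\varphi\ge0$ and $\varphi(v^0)=\log(1+4K\Lambda)$. ∎

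• *Bounding progress along the floor.* Define
$$\Psi=1-\|y\|^2+\Lambda\lambda\log(1+x^2),\qquad V=(\Psi_+)^2.$$
Since $r\le4$, the logarithmic term is at most $1/8$ for small $\varepsilon$, so $\Psi\le9/8$. We will show that
$$\mathbb E_tV'-V\le C\lambda^3+C\lambda^2J. \tag{14}$$
If $\|y\|>3$, then $\|y'\|\ge(1-\lambda)\|y\|-1\ge3/2$ and $V'=0$. So assume $\|y\|\le3$.

Expanding the updates, and using $\sum_kc_k^2\ge1/K$ and $\|Sv+\Omega\|^2\le2(1+x^2)$, gives
$$\|y'\|^2\ge\|y\|^2-2\eta\lambda S\|y\|^2+\eta^2/K-\mathcal E,$$
$$\log\frac{1+x'^2}{1+x^2}\le-\frac{2\eta d\langle v,Sv+\Omega\rangle}{1+x^2}+2d\eta^2 .$$
Put $h=\eta/\lambda$. Since $\Lambda\lambda d=1/(4K)$, these combine to $\Psi'\le\Psi+\lambda^2U+\mathcal E$, where
$$U=hY-\frac{h^2}{2K},\qquad Y=2S\|y\|^2-\frac{2\Lambda d\langle v,Sv+\Omega\rangle}{1+x^2}.$$
We have $|Y|\le18+2\Lambda+\Lambda\sqrt dW$, so $\mathbb E_tY^4\le C$ by (11).

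To bound the mean of $Y$, note that
$$\sum_kc_ka_k=S\lambda^2\|y\|^2+\lambda\langle y,\Theta\rangle+\langle v,Sv+\Omega\rangle .$$
Thus (10), (12), (13) and $S\le1$ give
$$d\,\mathbb E_t\langle v,Sv+\Omega\rangle\ge\frac{x^2+x}5-C\lambda,\qquad\mathbb E_tS\le6K\Big(\min\{1,x\}+\frac{9\lambda}x\Big).$$
Since $(x^2+x)/(1+x^2)\ge\min\{1,x\}$ and $2\Lambda/5=108K$, the leading terms cancel, leaving
$$\mathbb E_tY\le C\lambda(1+1/x). \tag{15}$$

We now construct $\bar U\ge U$ with
$$\mathbb E_t\bar U^2\le C,\qquad\mathbb E_t\bar U\le C(\lambda+J). \tag{16}$$
Let $h_0$ be a sufficiently large constant.

- If $h>h_0$, take $\bar U=\max\{U,-1\}$. Then $-1\le\bar U\le KY^2/2$, and $\bar U=-1$ unless $Y>h_0/(2K)-1/h_0$. The fourth-moment bound on $Y$ gives $\mathbb E_t\bar U^2\le C$ and, for $h_0$ large, $\mathbb E_t\bar U\le0$.
- If $h\le h_0$, take $\bar U=U$, whose first two moments are bounded by $C$. For $x\ge1$, (15) gives $\mathbb E_tU\le C\lambda$. For $x<1$, it gives $\mathbb E_tU\le Ch\lambda/x=Cp/\sqrt d\le C(p^2+\lambda)$. Together with $\mathbb E_tU\le C$, this proves (16).

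Finally, because $\Psi'\le9/8$,
$$V'\le\big((\Psi+\lambda^2\bar U)_+\big)^2+3\mathcal E\le V+2\Psi_+\lambda^2\bar U+\lambda^4\bar U^2+3\mathcal E .$$
Taking expectations and using (12) and (16) proves (14).

• *Combining the bounds.* We have $V_0\le C\lambda^2$, and $V\ge1/4$ at time $\tau_\varepsilon$. By (14) and Lemma 3,
$$\tfrac14\,\mathbb P(\tau_\varepsilon\le T)\le\mathbb EV_{T\wedge\tau_\varepsilon}\le C(\lambda^2+\lambda^3T).$$
Since $\lambda\le8\varepsilon$, the probability is at most $2/5$ when $\varepsilon$ and $\varepsilon^3T$ are sufficiently small. ∎

### E. Proof of Proposition 2

In both constructions, the device losses have the form $f(w)+\langle\xi,w\rangle$ with $\mathbb E\xi=0$ and $\|\xi\|\le\zeta$. A run of $T$ rounds can be generated from an almost surely finite number of uniform device draws. For LB selection, use rejection sampling with acceptance probability $|a|/(\|\nabla f\|(\|\nabla f\|+\zeta))$.

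Form a population from $N$ independent draws $\xi_1,\dots,\xi_N$ and $N'=\lceil N^{2/3}\rceil$ extra devices, each with $\xi=-\sum_j\xi_j/N'$. Its average loss is exactly $f$. Since $\mathbb E\|\sum_j\xi_j\|^2\le N\zeta^2$, Assumption 2 holds with probability tending to one as $N\to\infty$.

Couple the finite and infinite runs so that they agree until a device is drawn twice or an extra device is drawn. The probability that this happens within $T$ rounds tends to zero. Hence the probability that Assumption 2 and the lower-bound event both hold is at least $3/5-o(1)$. For large $N$, some realization of the population therefore satisfies Assumption 2 and gives the lower-bound event probability at least $1/2$. ∎
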